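# Precise ReLU and Max-Pooling Layers for Homomorphically Encrypted Data at Logarithmic Amortized Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Word-wise fully homomorphic encryption (FHE) offers only additions and multiplications. To run a pre-trained convolutional network on it, every ReLU and max-pooling unit must be approximated precisely. Composite minimax polynomials reach error $2^{-\alpha}$ with $\Theta(\alpha)$ non-scalar multiplications per unit, and this is optimal for one unit. We show that it is exponentially far from optimal for a layer.

A layer of $n$ ReLU units with unrelated inputs can be approximated uniformly within $2^{-\alpha}$ using $O(\alpha+n\log\alpha)$ non-scalar multiplications in total. The depth is $(1+\delta)\alpha+O(1)$ for any fixed $\delta>0$, which is nearly optimal, and $O(\alpha)$-bit fixed-point arithmetic suffices. The same count holds for comparisons, inverse square roots, and max-pooling with a fixed kernel. Reciprocals need only $3+o(1)$ multiplications each in large batches. No method that replaces each unit by a polynomial of its own input can reach the ReLU bound.

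The construction treats the inputs as the weights of a discrete measure and runs the fast Euclidean algorithm on that measure. A geometric sequence of dummy weights keeps every divisor in the algorithm inverse-polynomially large.

## 1 Introduction

Word-wise FHE, such as the CKKS scheme [3], lets a server evaluate a neural network on a client's encrypted data. Convolutions with plaintext weights are linear operations. The ReLU and max-pooling functions must be simulated by products of ciphertexts, called non-scalar multiplications.

Lee et al. [1] showed that standard pre-trained networks keep their accuracy when these functions are approximated within $2^{-\alpha}$ for a sufficiently large precision parameter $\alpha$. With composite polynomials, this costs $\Theta(\alpha)$ non-scalar multiplications per unit [4, 5].

The count appears to be final. The ReLU function requires degree $\Omega(2^\alpha)$, and a multiplication at most doubles the degree. However, this argument concerns a single unit, while a convolutional layer contains many units that can be evaluated together. We ask whether $n$ units cost $n$ times as much as one, and we show that they do not.

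### 1.1 Our contributions

**Layers.** We approximate $n$ ReLU units within $2^{-\alpha}$ on all of $[-1,1]^n$ using

$$O(\alpha+n\log\alpha)$$

non-scalar multiplications (Theorem 3). Thus $\alpha/\log\alpha$ units cost only a constant factor more than one. The circuit is deterministic, has nearly optimal depth, and tolerates an error of $2^{-O(\alpha)}$ at every gate. Even when all linear operations are counted, the amortized cost is $O(\log^2\alpha)$. Theorem 4 gives the corresponding result for max-pooling.

**Reciprocals and inverse square roots.** The underlying results concern $n$ numbers in $[2^{-A},1]$. Their inverse square roots can be computed to $A$ bits with $O(A+n\log A)$ multiplications (Theorem 2). Their reciprocals can be computed with $O(n+A\log A)$ multiplications, which is optimal up to a constant factor for $n\ge A\log A$ (Theorem 1).

**Lower bounds.** Every circuit for a ReLU layer needs $\Omega(\alpha+n)$ multiplications. If each output depends only on its own input, it needs $n(\alpha-O(1))$ (Theorem 5). The improvement is therefore out of reach of every univariate approximation.

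**Networks.** A network with $L$ non-linear layers and $n$ units can be approximated with error $C2^{-\alpha}$, as in [1], using $O(L\alpha+n\log\alpha)$ multiplications instead of $\Theta(n\alpha)$ (Theorem 6).

### 1.2 Related works

Cheon et al. [2] computed the maximum through an approximate square root. Cheon, Kim, and Kim [4] attained the optimal order $\Theta(\alpha)$ for one comparison, and [5, 6] improved the constants. Lee et al. [1] applied composite minimax polynomials to deep networks. To our knowledge, no earlier circuit of additions and multiplications uses $o(\alpha)$ multiplications per unit. Functional bootstrapping [7, 8] uses ciphertext operations outside this model.

Montgomery's trick [9] reduces $P$ inversions to the inversion of one product. Klamti, Hasan, and Karabina [10], in the work closest to ours, observed that its advantage can vanish under homomorphic encryption and studied methods adapted to that setting. For real inputs, a product of $P$ numbers in $[2^{-A},1]$ ranges over $[2^{-PA},1]$. Inverting one number in that range costs $\Theta(PA)$, so the trick alone saves only a constant factor. Cho et al. [11] amortize the deep part of many softmax evaluations by slot packing. Our saving occurs within each slot.

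When division is available, one ReLU unit needs only $O(\log\alpha)$ operations, by composition of Zolotarev functions [12, 13]. We use the simplest such step, the classical Landen transformation. We also use the scaled Newton iteration [14, 6], standard identities for orthogonal polynomials [15], and the Knuth–Schönhage fast Euclidean algorithm [16, Ch. 11]. The new ingredient is the use of dummy weights to remove all small divisors from that algorithm (Lemma 2).

## 2 Preliminaries

Logarithms are to base two. All proofs are in Appendix B.

### 2.1 Arithmetic circuits with errors

A circuit over $\mathbb R$ has two kinds of gates. *Linear gates* are additions, subtractions, and operations with a constant. *Multiplications* are products of two wires. The *size* is the number of all gates, and the *depth* is the largest number of multiplications on a path.

CKKS operations are approximate, so we also track the working precision.

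**Definition 1.** A circuit performs a task *with $p$ bits* if the following holds for every admissible input. Whenever errors of modulus at most $2^{-p}$ are added to the inputs and to all gate outputs, the outputs still meet the requirement of the task. Moreover, all constants and wire values have modulus at most $2^p$.

### 2.2 Reciprocal and inverse square root of one input

The following lemma records the known cost for a single input.

**Lemma 1.** *Let $\theta\in\{1,\frac12\}$, $\lambda\ge1$, and $q\ge2$. There is a circuit of size $O(\lambda+\log q)$ that, with $O(\lambda+q)$ bits, maps $y\in[2^{-\lambda},1]$ to a number $g$ satisfying $|gy^\theta-1|\le2^{-q}$. For $\theta=1$, its depth is at most $\lambda/2+O(\log q)$.*

The cost is linear in the range $\lambda$ but only logarithmic in the number $q$ of correct bits.

### 2.3 Discrete orthogonal polynomials

Let $N\ge4$. Place positive weights $w_j$ at the nodes $t_j=j/N^2$ for $0\le j<N$, and set $\langle f,g\rangle=\sum_jw_jf(t_j)g(t_j)$. Let $\pi_0,\dots,\pi_{N-1}$ be the monic orthogonal polynomials, and let $h_k=\langle\pi_k,\pi_k\rangle$.

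We use the following standard facts [15]. The zeros of each $\pi_k$ lie in $[0,1/N]$. With $b_0=0$ and $b_k=h_k/h_{k-1}$ for $k\ge1$,

$$\pi_{k+1}(t)=(t-a_k)\pi_k(t)-b_k\pi_{k-1}(t),\qquad \pi_{-1}=0. \tag{1}$$

The matrix $U$ with entries

$$U_{kj}=\sqrt{w_j/h_k}\;\pi_k(t_j)$$

is orthogonal. For $T=\operatorname{diag}(t_j)$, the Jacobi matrix $J=UTU^{\mathsf T}$ is tridiagonal. Its diagonal is $a_0,\dots,a_{N-1}$ and its off-diagonal is $\sqrt{b_1},\dots,\sqrt{b_{N-1}}$. In particular, $0\le a_k\le1/N$ and $b_k\le1/N^2$.

For a set $S$ of indices and $i\in S$, we write

$$\Lambda_{S,i}(t)=\prod_{l\in S\setminus\{i\}}\frac{t-t_l}{t_i-t_l}.$$

At a node outside $S$, each factor has modulus between $1/N$ and $N$.

## 3 Simultaneous approximation of reciprocals and inverse square roots

### 3.1 Removing small divisors with dummy weights

Fix a constant $K\ge10$. In Sections 3.1 and 3.2, $A$ is sufficiently large in terms of $K$, and implied constants do not depend on $K$. Set

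$$m=\lceil K\log A\rceil,\qquad \nu=\Big\lfloor\frac{A}{Km}\Big\rfloor,\qquad \ell=\Big\lceil\Big(1+\frac8K\Big)\frac Am\Big\rceil,\qquad N=\nu+\ell+1 .$$

Then

$$mN\le(1+10/K)A\le2A,\qquad N\log N\le N\log A\le 2A/K. \tag{2}$$

Given inputs $x_1,\dots,x_\nu\in[2^{-A},1]$, define

$$w_j=2^{-mj}\quad(0\le j\le\ell),\qquad w_{\ell+i}=N^{-2N}x_i\quad(1\le i\le\nu).$$

We call the indices $0,\dots,\ell$ the *ladder*. Its weights are public constants. We have $1\le h_0\le2$. By (2), $w_\ell\le2^{-A}N^{-4N}$, so the ladder extends far above and far below the data:

$$N^{2N}w_\ell\le w_{\ell+i}\le N^{-2N}w_0 . \tag{3}$$

Without the ladder, a large gap between the magnitudes of the inputs would make some $b_k$ exponentially small. The ladder prevents this for every input.

**Lemma 2.** *For every $x\in[2^{-A},1]^\nu$ and every $1\le k\le N-1$,*

$$b_k\ge\frac{2^{-m}}{16N^6}.$$

Apart from $h_0$, the numbers $b_k$ are the only divisors in the Euclidean algorithm that computes the recurrence (1). By Lemmas 1 and 2, each can be inverted to $O(A)$ bits with $O(m)$ multiplications. Since $mN\le 2A$, all these inversions together cost $O(A)$.

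**Lemma 3.** *Fix $c\ge1$. There is a circuit that, with $O(A)$ bits, computes $h_0$, $a_0,\dots,a_{N-2}$, and $b_1,\dots,b_{N-1}$ from $x$ within $2^{-cA}$. It has $O(A)$ multiplications, size $O(A\log A)$, and depth at most $(\frac12+O(1/K))A$. The implied constants depend only on $c$.*

### 3.2 Recovering the individual outputs

The recurrence coefficients mix all the inputs. To separate them again, define

$$H_\theta(t)=\sum_{k=0}^{N-1}h_k^{-\theta}\,\pi_k(t)^2 .$$

**Lemma 4.** *For any positive weights and every $j$,*

$$w_jH_1(t_j)=1,\qquad N^{-3N-1}\le\sqrt{w_j}\,H_{1/2}(t_j)\le N .$$

The identity is the classical Christoffel formula, and it yields the reciprocals. The inequalities yield rough inverse square roots.

**Lemma 5.** *There is a circuit that, with $O(A)$ bits, maps $x\in[2^{-A},1]^\nu$ to numbers $r_i,s_i$ satisfying*

$$|x_ir_i-1|\le2^{-A},\qquad 2^{-8A/K}\le\sqrt{x_i}\,s_i\le1\qquad(1\le i\le\nu).$$

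*It has $O(A)$ multiplications, size $O(A\log A)$, and depth at most $(\frac12+O(1/K))A$.*

### 3.3 An arbitrary number of inputs

Lemma 5 makes the amortized cost of a reciprocal logarithmic in the range. Enlarging the range is now cheap, so Montgomery's trick becomes effective.

**Theorem 1.** *Let $n,P\ge1$ be integers, let $A\ge2$, and put $W=PA+(n/P)\log(PA)$. There is a circuit that, with $O(PA)$ bits, maps $x\in[2^{-A},1]^n$ to numbers $r_i$ satisfying $|x_ir_i-1|\le2^{-A}$. It has at most $3n+O(W)$ multiplications, size $O(n+W\log(PA))$, and depth $O(PA)$.*

The choice $P=\lceil\log A\rceil$ gives $O(n+A\log A)$ multiplications. The choice $P=\lceil\log^2A\rceil$ gives $(3+o(1))n+O(A\log^2A)$ as $A\to\infty$.

Inverse square roots follow from the Landen transformation $y\mapsto4\rho y/(y+\rho)^2$. It maps $[\rho^2,1]$ into $[\rho,1]$ at the cost of one reciprocal. We apply it $O(\log A)$ times and increase $P$ as the range shrinks.

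**Theorem 2.** *Fix $\delta>0$. For all $n\ge1$ and $A\ge2$, there is a circuit that, with $O(A)$ bits, maps $x\in[2^{-A},1]^n$ to numbers $g_i$ satisfying $|\sqrt{x_i}\,g_i-1|\le2^{-A}$. It has $O(A+n\log A)$ multiplications, size $O(A\log A+n\log^2A)$, and depth at most $(\frac12+\delta)A+O(1)$.*

Here and in Theorems 3, 4, and 6, implied constants depend only on $\delta$.

## 4 Simultaneous approximation of the ReLU and max-pooling functions

### 4.1 Precise approximation of a ReLU layer

For $\varepsilon=2^{-\alpha}$, the function $\sqrt{v^2+\varepsilon^2}$ is within $\varepsilon$ of $|v|$. Evaluating it by Theorem 2 gives the main result.

**Theorem 3.** *Fix $\delta>0$. For all $n\ge1$ and $\alpha\ge2$, there is a circuit $\mathbf r_\alpha$ that, with $O(\alpha)$ bits, satisfies*

$$\|\mathbf r_\alpha(v)-\operatorname{ReLU}(v)\|_\infty\le2^{-\alpha}\qquad\text{for all }v\in[-1,1]^n. \tag{4}$$

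*It has $O(\alpha+n\log\alpha)$ multiplications, size $O(\alpha\log\alpha+n\log^2\alpha)$, and depth at most $(1+\delta)\alpha+O(1)$.*

*The same bounds hold for approximating all $\operatorname{sgn}(v_i)$ within $2^{-\alpha}$ when $2^{-\alpha}\le|v_i|\le1$ for all $i$.*

**Approximation range.** As in [1], the circuit $B\,\mathbf r_\alpha(v/B)$ has error at most $B2^{-\alpha}$ on $[-B,B]^n$.

### 4.2 Precise approximation of a max-pooling layer

We use the balanced tournament of [1] with $\max(a,b)=b+\operatorname{ReLU}(a-b)$. All comparisons in one round, over all windows, form one ReLU layer.

**Theorem 4.** *Fix $\delta>0$. Let $k\ge2$, $\tau=\lceil\log k\rceil$, and $\alpha\ge2$, with $\tau2^{-\alpha}\le\frac12$. The maxima of $n$ windows, each holding $k$ numbers in $[0,1]$, can be computed within $\tau2^{-\alpha}$ with $O(\alpha)$ bits. The circuit has $O(\tau\alpha+nk\log\alpha)$ multiplications and depth at most $\tau((1+\delta)\alpha+O(1))$.*

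### 4.3 Comparison with coordinatewise approximation

Call a circuit *coordinatewise* if, for each $i$, its $i$-th output is a function of $v_i$ alone. Its internal gates may still mix the inputs.

**Theorem 5.** *Let $\alpha\ge6$, and suppose that a circuit with $M$ multiplications and depth $D$ satisfies (4) in exact arithmetic.*

*(a) We have $M\ge D\ge\alpha-O(1)$ and $M\ge n$. The bound $M\ge n$ also holds for the task of Theorem 1 when $A\ge6$.*

*(b) If the circuit is coordinatewise, then $M\ge n(\alpha-O(1))$.*

*(c) If the circuit is coordinatewise and may also use divisions, each counted as one multiplication, then $M\ge n(2\log\alpha-O(1))$.*

Table 1 summarizes the comparison. On wide layers, the proposed circuit matches the order achieved by coordinatewise circuits that have a division gate.

**Table 1.** Multiplications per unit for a ReLU layer with $n\ge\alpha/\log\alpha$.

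| Method | Cost per unit |
|---|---|
| One minimax polynomial, baby-step giant-step evaluation [1] | $2^{\Theta(\alpha)}$ |
| Composite polynomials [1, 4, 5] | $\Theta(\alpha)$ |
| Any coordinatewise polynomial | at least $\alpha-O(1)$ |
| Best coordinatewise circuit with division | $\Theta(\log\alpha)$ |
| **Proposed, without division** | $O(\log\alpha)$ |

## 5 Theoretical performance analysis of the approximate model

### 5.1 Error and cost of a whole network

Write a model $\mathcal F$ with input $y_0$ as

$$z_l=\beta_l+\sum_{j<l}W_{lj}\,y_j\quad(1\le l\le L+1),\qquad y_l=\operatorname{ReLU}(z_l)\quad(1\le l\le L),$$

with output $\mathcal F(y_0)=z_{L+1}$. The weights are plaintext constants. This form covers convolutions, batch normalization at inference, average pooling, and residual connections. A max-pooling layer with windows of size $k$ contributes $\lceil\log k\rceil$ to $L$.

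Let $n$ be the total number of ReLU units. Assume that $\|z_l\|_\infty\le B$ for all $l\le L$ and all admissible inputs. Define

$$\Gamma_l=\sum_{1\le j<l}\|W_{lj}\|_\infty(\Gamma_j+1).$$

Let $\mathcal F^\alpha$ be the model in which each ReLU layer is replaced by $z\mapsto2B\,\mathbf r_\alpha(z/(2B))$.

**Theorem 6.** *Fix $\delta>0$. If $\alpha\ge2$ and $2^\alpha\ge2\max_{l\le L}\Gamma_l$, then every admissible input satisfies*

$$\|\mathcal F^\alpha(y_0)-\mathcal F(y_0)\|_\infty\le2B\,\Gamma_{L+1}\,2^{-\alpha}.$$

*The circuit $\mathcal F^\alpha$ has $O(L\alpha+n\log\alpha)$ multiplications and depth at most $L((1+\delta)\alpha+O(1))$.*

The error analysis follows [1]; the multiplication count is new. If the average layer has at least $\alpha/\log\alpha$ units, the whole network costs $O(\log\alpha)$ multiplications per unit.

### 5.2 Discussion of the cost on FHE

The circuits act slot by slot, so they are compatible with packing. In that case $n$ counts ciphertexts.

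The saving does not rely on free linear operations or on unbounded precision. A wide layer uses $O(\log^2\alpha)$ operations of all kinds per ciphertext, each at $O(\alpha)$ bits. Even bootstrapping after every gate would therefore take only $O(\log^2\alpha)$ bootstrappings per ciphertext. Our depth counts non-scalar multiplications only, and an implementation may spend further levels on constants.

These results are asymptotic, and the constants are large. We have not implemented the circuits and claim no gain at the values $\alpha\le14$ used in the experiments of [1].

## 6 Conclusion

We showed that the $\Theta(\alpha)$ multiplications needed for one precise ReLU unit can be shared by a whole layer. Each further unit costs $O(\log\alpha)$, with nearly optimal depth and $O(\alpha)$-bit arithmetic. For reciprocals, the amortized cost is constant. For the ReLU function, the bounds $\Omega(\alpha+n)$ and $O(\alpha+n\log\alpha)$ match when $n\le\alpha/\log\alpha$. Whether the factor $\log\alpha$ is necessary for wider layers remains open.

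## References

[1] J. Lee, E. Lee, J.-W. Lee, Y. Kim, Y.-S. Kim, J.-S. No. Precise approximation of convolutional neural networks for homomorphically encrypted data. arXiv:2105.10879, 2021.

[2] J. H. Cheon, D. Kim, D. Kim, H. H. Lee, K. Lee. Numerical method for comparison on homomorphically encrypted numbers. ASIACRYPT 2019.

[3] J. H. Cheon, A. Kim, M. Kim, Y. Song. Homomorphic encryption for arithmetic of approximate numbers. ASIACRYPT 2017.

[4] J. H. Cheon, D. Kim, D. Kim. Efficient homomorphic comparison methods with optimal complexity. ASIACRYPT 2020.

[5] E. Lee, J.-W. Lee, J.-S. No, Y.-S. Kim. Minimax approximation of sign function by composite polynomial for homomorphic comparison. IACR ePrint 2020/834.

[6] J. Moon, Z. Omarov, D. Yoo, Y. An, H. Chung. Adaptive successive over-relaxation method for a faster iterative approximation of homomorphic operations. IACR ePrint 2024/1366.

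[7] Z. Liu, D. Micciancio, Y. Polyakov. Large-precision homomorphic sign evaluation using FHEW/TFHE bootstrapping. ASIACRYPT 2022.

[8] A. Alexandru, A. Kim, Y. Polyakov. General functional bootstrapping using CKKS. IACR ePrint 2024/1623.

[9] P. L. Montgomery. Speeding the Pollard and elliptic curve methods of factorization. *Math. Comp.* 48, 1987.

[10] J. B. Klamti, M. A. Hasan, K. Karabina. Efficient methods for simultaneous homomorphic inversion. *IACR Commun. Cryptol.* 2(1), 2025.

[11] W. Cho, G. Hanrot, T. Kim, M. Park, D. Stehlé. Fast and accurate homomorphic softmax evaluation. arXiv:2410.11184, 2024.

[12] Y. Nakatsukasa, R. W. Freund. Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations: the power of Zolotarev's functions. *SIAM Rev.* 58, 2016.

[13] N. Boullé, Y. Nakatsukasa, A. Townsend. Rational neural networks. NeurIPS 2020.

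[14] V. Pan, R. Schreiber. An improved Newton iteration for the generalized inverse of a matrix, with applications. *SIAM J. Sci. Stat. Comput.* 12, 1991.

[15] W. Gautschi. *Orthogonal Polynomials: Computation and Approximation.* Oxford University Press, 2004.

[16] J. von zur Gathen, J. Gerhard. *Modern Computer Algebra*, 3rd ed. Cambridge University Press, 2013.

[17] S. Bernstein. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math.* 37, 1914.

[18] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11, 1964.

[19] V. Strassen. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numer. Math.* 20, 1973.

# Appendix

## A Fast polynomial arithmetic with errors

For a polynomial, or a vector or matrix of polynomials, let $\|\cdot\|_1$ be the sum of the moduli of all coefficients. This norm is submultiplicative, and we measure errors in it. Matrices in this section have bounded dimension, and $\eta\le1$ bounds the gate errors. We use three standard algorithms [16, Chs. 8 and 10].

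**(F1) One product.** The fast Fourier transform multiplies two polynomials, or polynomial matrices, of degree at most $d$. It uses $O(d)$ multiplications, size $O(d\log d)$, and depth one. Complex numbers are stored as pairs of reals.

A transform has $O(\log d)$ rounds, each of which amplifies errors by a constant. Suppose that the factors have norm at most $\beta$, where $\beta\ge1$, and errors at most $e\le1$. Then the product has error at most $(d+2)^{O(1)}\beta(e+\eta)$.

**(F2) A balanced product.** Consider $d$ matrices of degree at most two and norm at most $R$, where $R\ge2$, given with errors at most $e$. A balanced tree of products uses $O(d\log d)$ multiplications, size $O(d\log^2d)$, and depth $\lceil\log d\rceil$.

By (F1), a node with $d'$ leaves amplifies errors by $R^{O(d')}$. The values $d'$ along a path sum to $O(d)$. The final error is therefore at most $R^{O(d)}(e+\eta)$, provided this bound is at most one.

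**(F3) Two linear maps.** The subproduct tree on the nodes $t_j$ computes each of

$$w\mapsto\sum_jw_j\prod_{l\ne j}(1-t_lz),\qquad f\mapsto(f(t_j))_j\quad(\deg f<2N)$$

with $O(N\log^2N)$ linear gates. Both algorithms use $O(\log N)$ rounds of additions, truncations, reversals, and products with constant polynomials.

These constant polynomials are subproducts of $\prod_j(1-t_jz)$, their reversals, and truncations of their reciprocal power series. All have norm at most $(1-1/N)^{-N}\le4$. Hence errors and magnitudes grow by at most $2^{O(\log^2N)}$.

## B Proofs of theorems and lemmas

### Proof of Lemma 1

*Case $\theta=1$.* Start from $y_0=y$ and $e_0=2^{-\lambda}$, and set

$$s_j=\frac{4(1+e_j-y_j)}{(1+e_j)^2},\qquad y_{j+1}=y_js_j,\qquad e_{j+1}=\frac{4e_j}{(1+e_j)^2}.$$

The $e_j$ are constants, and induction gives $y_j\in[e_j,1]$. The numbers $\rho_j=(1-\sqrt{e_j})/(1+\sqrt{e_j})$ satisfy

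$$\rho_{j+1}=\rho_j^2,\qquad \rho_0\le\exp(-2\sqrt{e_0}),\qquad 1-e_j\le4\rho_j .$$

Thus $1-y_j\le2^{-q-1}$ after $\lambda/2+O(\log q)$ steps. Each step has depth one.

*Case $\theta=\frac12$.* Start from $y_0=y$, and set $s_j=(3-y_j)/2$ and $y_{j+1}=y_js_j^2$. Then $u_j=\sqrt{y_j}$ follows the map $u\mapsto u(3-u^2)/2$, which preserves $[0,1]$. We have $u_{j+1}\ge\frac{11}8u_j$ while $u_j\le\frac12$. We always have $\frac32(1-u_{j+1})\le(\frac32(1-u_j))^2$. Thus $1-u_j\le2^{-q-1}$ after $O(\lambda+\log q)$ steps.

In both cases $s_0\cdots s_{j-1}=(y_j/y)^\theta$ is the desired output. We accumulate it alongside $y_j$, scaled by $2^{-\lambda}$, and remove the scaling at the end. Before that last gate all exact values are $O(1)$, so each step amplifies errors by a constant. The total amplification is $2^{O(\lambda+\log q)}$, and $O(\lambda+q)$ bits suffice. ∎

### Proof of Lemma 2

Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto

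$$V=\{(\sqrt{w_j}\,f(t_j))_j:\deg f<k\}.$$

This space is spanned by rows $0,\dots,k-1$ of $U$. Let $S=\{j:\Pi_{jj}\ge\frac12\}$, and let $E$ be the coordinate projection onto $S$. Let $\gamma$ be the operator norm of $\Pi-E$. We bound $\gamma$ from both sides.

*Upper bound.* In the basis of the rows of $U$, the commutator $T\Pi-\Pi T$ has exactly two nonzero entries, $\pm\sqrt{b_k}$. Computing its Frobenius norm in the standard basis gives

$$\sum_{i,j}(t_i-t_j)^2\Pi_{ij}^2=2b_k,\qquad\text{so}\qquad\sum_{i\ne j}\Pi_{ij}^2\le2N^4b_k .$$

Since $\Pi^2=\Pi$,

$$(\Pi_{jj}-E_{jj})^2\le\Pi_{jj}(1-\Pi_{jj})=\sum_{i\ne j}\Pi_{ij}^2 .$$

Adding the diagonal and off-diagonal contributions yields

$$\gamma^2\le4N^4b_k. \tag{5}$$

*Lower bound.* We claim that

$$\gamma\ge\frac{2^{-m/2}}{2N}. \tag{6}$$

We may assume $\gamma\le\frac12$. Orthogonal projections at distance less than one have equal rank, so $|S|=k$. In particular, both $S$ and its complement are nonempty.

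Take $i\in S$ and $j\notin S$. The polynomial $\Lambda_{S,i}$ has degree $k-1$, so $v=(\sqrt{w_l}\,\Lambda_{S,i}(t_l))_l$ belongs to $V$. We have $\|Ev\|_2=\sqrt{w_i}$ and

$$\|v-Ev\|_2=\|(\Pi-E)v\|_2\le\gamma\|v\|_2 .$$

It follows that $\|v\|_2\le2\sqrt{w_i}$. The $j$-th coordinate of $v-Ev$ then gives

$$\sqrt{w_j/w_i}\;|\Lambda_{S,i}(t_j)|\le2\gamma. \tag{7}$$

We choose $i$ and $j$ according to three cases.

(i) *$S$ contains no ladder index.* Take any $i\in S$ and $j=0$. By (3) and $|\Lambda_{S,i}(t_j)|\ge N^{-N}$, the left side of (7) is at least one.

(ii) *$S$ contains the whole ladder.* Take $i=\ell$ and any $j\notin S$. The same two bounds show that the left side is at least one.

(iii) *$S$ contains part of the ladder.* There are adjacent ladder indices $i\in S$ and $j\notin S$, and they satisfy $w_j/w_i\ge2^{-m}$. Suppose $j=i+1$. The factors of $\Lambda_{S,i}(t_j)$ with $l<i$ exceed one. Those with $l>j$ equal $(l-j)/(l-j+1)<1$. Hence

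$$|\Lambda_{S,i}(t_j)|\ge\prod_{l=j+1}^{N-1}\frac{l-j}{l-j+1}\ge\frac1N .$$

The case $j=i-1$ is symmetric. The left side of (7) is therefore at least $2^{-m/2}/N$.

This proves (6). Combining (5) and (6) proves the lemma. ∎

### Proof of Lemma 3

*The remainder sequence.* Let $J_k$ be $J$ with its first $k$ rows and columns deleted. Put $f_k(z)=\det(I-zJ_k)$ and $f_N=1$. The eigenvalues of $J_k$ lie in $[0,1/N]$. Hence $f_k(0)=1$ and $\|f_k\|_1\le(1+1/N)^N<3$.

Cramer's rule gives $f_1/f_0=((I-zJ)^{-1})_{00}=\sum_jU_{0j}^2/(1-t_jz)$. Therefore

$$f_0=\prod_j(1-t_jz),\qquad f_1=\frac1{h_0}\sum_jw_j\prod_{l\ne j}(1-t_lz).$$

The polynomial $f_0$ does not depend on the input. We compute $h_0=\sum_jw_j$ directly. We then compute $f_1$ by (F3) and by Lemma 1 applied to $h_0/4$.

Expanding the determinant along its first row gives, for $0\le k\le N-2$,

$$f_k=(1-a_kz)f_{k+1}-b_{k+1}z^2f_{k+2}.$$

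Write $f[d]$ for the coefficient of $z^d$. Comparing coefficients gives

$$a_k=f_{k+1}[1]-f_k[1],\qquad b_{k+1}=f_{k+1}[2]-a_kf_{k+1}[1]-f_k[2]. \tag{8}$$

For $F_k=(f_k,f_{k+1})^{\mathsf T}$, we have $\|F_k\|_1\le6$ and

$$z^2F_{k+1}=Q_kF_k,\qquad Q_k=\begin{pmatrix}0&z^2\\-1/b_{k+1}&(1-a_kz)/b_{k+1}\end{pmatrix}. \tag{9}$$

*The circuit.* The procedure $\mathrm{Advance}(j,d)$ receives $F_j\bmod z^{2d+1}$ and returns $Q_{j+d-1}\cdots Q_j$.

If $d=1$, it computes $a_j$ and $b_{j+1}$ by (8). It then forms $Q_j$, inverting $b_{j+1}$ by Lemma 1 with $\lambda=m+6\log N+5$ and a value $q=O(A)$ fixed below.

If $d>1$, let $d_1=\lceil d/2\rceil$ and $d_2=d-d_1$. The procedure takes three steps.

1. Call $\mathrm{Advance}(j,d_1)$ and obtain a matrix $\Theta_1$.
2. Multiply $\Theta_1$ by the given truncation of $F_j$. By (9), the coefficients of $z^{2d_1},\dots,z^{2d}$ form $F_{j+d_1}\bmod z^{2d_2+1}$.
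3. Call $\mathrm{Advance}(j+d_1,d_2)$, obtain $\Theta_2$, and return $\Theta_2\Theta_1$.

The call $\mathrm{Advance}(0,N-1)$ produces all the required numbers. Its structure does not depend on the input.

*The cost.* A leaf has size $O(m)$ and depth $m/2+O(\log A)$. By (F1), an internal node adds $O(d)$ multiplications, size $O(d\log d)$, and depth two.

By (2), the total number of multiplications is $O(mN+N\log N)=O(A)$, and the size is $O(A\log A)$. The depth is at most

$$\frac{mN}2+O(N\log A)\le\Big(\frac12+O(1/K)\Big)A .$$

*The errors.* Let $\eta$ bound the input errors and the gate errors outside the calls to Lemma 1. Let it also bound the absolute error of each such call, measured against the exact reciprocal of its actual argument. Hats denote computed quantities.

For each $k$, one truncation of $F_k$ is computed, and all later uses are truncations of it. Let $\epsilon_k$ be its error.

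Put $R=2^{Cm}$ for a sufficiently large absolute constant $C$. Then $R^N=2^{O(A)}$. Note that $N\le2^m$. By Lemma 2 and (8), if $\epsilon_l+\eta\le1/R$, then

$$\hat b_{l+1}\in[b_{l+1}/2,\,2b_{l+1}]\subseteq[2^{-\lambda},1].$$

The call to Lemma 1 is then valid, and

$$\|\hat Q_l\|_1\le R,\qquad\|\hat Q_l-Q_l\|_1\le R(\epsilon_l+\eta). \tag{10}$$

Suppose that step 2 produces the truncation of $F_k$ from that of $F_j$, and that $\epsilon_l+\eta\le1/R$ for all $l<k$. Telescoping and using (9), we get

$$\hat Q_{k-1}\cdots\hat Q_jF_j-z^{2(k-j)}F_k=\sum_{l=j}^{k-1}\hat Q_{k-1}\cdots\hat Q_{l+1}(\hat Q_l-Q_l)\,z^{2(l-j)}F_l .$$

By (10), the right side has norm at most $6\sum_{l=j}^{k-1}R^{k-l}(\epsilon_l+\eta)$. The error already present in $F_j$ adds at most $R^{k-j}\epsilon_j$. By (F1) and (F2), the gate errors made in forming and applying the product of the $\hat Q_l$ add at most $R^{O(N)}\eta$. Extracting coefficients does not increase the norm. Hence, for an absolute constant $c_1$,

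$$\epsilon_k\le R^{c_1N}\eta+7\sum_{l<k}R^{k-l}\epsilon_l .$$

This also holds for $k=0$, by (F3). Since $7\sum_{l<k}8^l=8^k-1$, induction gives

$$\epsilon_k\le(8R)^kR^{c_1N}\eta\le2^{O(A)}\eta .$$

Choose $\eta=2^{-c_2A}$, with $c_2$ sufficiently large in terms of $c$. Then all the smallness conditions in the induction hold, and the values in (8) have error at most $2^{-cA}$. The calls to Lemma 1 attain error $\eta$ with $q=c_2A+\lambda$ and $O(A)$ bits. All constants and wire values are at most $2^{O(A)}$ in modulus. ∎

### Proof of Lemma 4

The columns of $U$ are unit vectors, so $w_jH_1(t_j)=\sum_kU_{kj}^2=1$.

The $k$-th term of $\sqrt{w_j}\,H_{1/2}(t_j)$ equals

$$|U_{kj}|\,|\pi_k(t_j)|=U_{kj}^2\sqrt{h_k/w_j}. \tag{11}$$

The zeros of $\pi_k$ lie in $[0,1/N]$, so $|\pi_k(t_j)|\le1$. This proves the upper bound.

For the lower bound, choose $k$ with $U_{kj}^2\ge1/N$. By (11), it suffices to prove $h_k\ge N^{-6N}w_j$. Let $S$ index the $k$ largest weights, with ties broken arbitrarily. Let $\omega$ be the largest weight outside $S$.

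First we bound $h_k$ from below. The divided difference of the monic polynomial $\pi_k$ on the $k+1$ heaviest nodes equals one. The nodes are at least $N^{-2}$ apart. Thus $|\pi_k|\ge N^{-2k}/(k+1)\ge N^{-2N}$ at one of them, and

$$h_k\ge N^{-4N}\omega .$$

It remains to show $w_j\le N^{2N}\omega$. This is immediate if $j\notin S$. If $j\in S$, then $\pi_k$ is orthogonal to $\Lambda_{S,j}$. By the Cauchy–Schwarz inequality,

$$w_j|\pi_k(t_j)|=\Big|\sum_{l\notin S}w_l\pi_k(t_l)\Lambda_{S,j}(t_l)\Big|\le\sqrt{h_k}\,\sqrt{N\omega}\;N^{N-2}.$$

The left side equals $\sqrt{h_kw_j}\,|U_{kj}|$, which is at least $\sqrt{h_kw_j/N}$. Hence $w_j\le N^{2N}\omega$. ∎

### Proof of Lemma 5

Apply Lemma 3 with a constant $c$ chosen below. For $\theta\in\{1,\frac12\}$, compute $\kappa_0=h_0^{-\theta}$ and $\kappa_k=b_k^{-\theta}$, $1\le k<N$, in parallel. By Lemmas 1 and 2, this takes size $O(mN)$ and depth $O(m)$, and it gives errors at most $2^{O(m)-cA}$. Note that $h_k^{-\theta}=\kappa_0\cdots\kappa_k$.

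Define

$$Y_k=\Big(h_k^{-\theta}\pi_k^2,\ \ h_k^{-\theta}\pi_k\pi_{k-1},\ \ h_k^{-\theta}\pi_{k-1}^2,\ \ \sum_{l<k}h_l^{-\theta}\pi_l^2\Big)^{\mathsf T}.$$

Then $Y_0=(\kappa_0,0,0,0)^{\mathsf T}$. With $u=t-a_k$ and $\kappa=\kappa_{k+1}$, the recurrence (1) gives

$$Y_{k+1}=\begin{pmatrix}\kappa u^2&-2\kappa ub_k&\kappa b_k^2&0\\ \kappa u&-\kappa b_k&0&0\\ \kappa&0&0&0\\ 1&0&0&1\end{pmatrix}Y_k .$$

The polynomial $H_\theta$ is the sum of the first and last entries of $Y_{N-1}$.

The matrices have degree at most two and norm $2^{O(m)}$. Multiply them by (F2), and evaluate $H_\theta$ at the nodes by (F3). This takes $O(N\log N)$ multiplications, size $O(N\log^2N)$, and depth $O(\log N)$. Since $m+\log N\le A/K$ for large $A$, the total cost is as claimed.

These last steps amplify errors by $2^{O(mN)}=2^{O(A)}$, with an implied constant independent of $c$. For a sufficiently large absolute constant $c$, all the values $H_\theta(t_j)$ are therefore obtained within $2^{-2A}$, with $O(A)$ bits. Output

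$$r_i=N^{-2N}H_1(t_{\ell+i}),\qquad s_i=\frac{N^{-N}}{2N}\,H_{1/2}(t_{\ell+i}).$$

By Lemma 4, the exact values satisfy

$$x_ir_i=1,\qquad \tfrac12N^{-3N-2}\le\sqrt{x_i}\,s_i\le\tfrac12 .$$

The computed values differ from the exact ones by at most $2^{-A}$. We have $\frac12N^{-3N-2}\ge2N^{-4N}$, and (2) gives $N^{-4N}\ge2^{-8A/K}\ge2^{-A}$. Both required bounds follow. ∎

### Proof of Theorem 1

First let $P=1$ and take $K=10$. For bounded $A$, apply Lemma 1 to each input. Otherwise, divide the inputs into groups of size $\nu=\Theta(A/\log A)$, pad the last group with ones, and apply Lemma 5 to each group. The number of multiplications is $\lceil n/\nu\rceil\,O(A)=O(A+n\log A)$. The size, depth, and precision bounds follow in the same way.

For general $P$, divide the inputs into $\lceil n/P\rceil$ blocks of size at most $P$. Multiply each block in a balanced tree. The products lie in $[2^{-PA},1]$. Invert all of them by the case just proved, with $PA+1$ in place of $A$. This takes $O(W)$ multiplications.

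Now descend each tree. The reciprocal at a child is the reciprocal at its parent times the product at its sibling. The two passes use at most $3n$ multiplications and depth $O(\log P)$. In exact arithmetic, each leaf inherits the relative error of its root, which is at most $2^{-A-1}$.

To control the gate errors, scale the reciprocals by $2^{-PA-1}$ during the descent and remove the scaling at the leaves. All values in both passes are then $O(1)$. Errors are amplified by at most $P^{O(1)}2^{PA+1}$, so $O(PA)$ bits suffice. ∎

### Proof of Theorem 2

Choose $K$ sufficiently large in terms of $\delta$. For $A$ bounded in terms of $K$, Lemma 1 suffices. Assume that $A$ is large.

For each input $x$, we maintain a wire whose actual value $g>0$ satisfies

$$y:=xg^2\in[2^{-\lambda_j},1] \tag{12}$$

at the start of stage $j$. Here $\lambda_0=16A/K$ and $\lambda_{j+1}=\lambda_j/2+2$. Thus $\lambda_j=4+(\lambda_0-4)2^{-j}\ge4$.

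*Initialization.* Apply Lemma 5 to groups of $\nu$ inputs and take $g=s_i$. This establishes (12) for $j=0$. It uses $O(A+K^2n\log A)$ multiplications and depth $(\frac12+O(1/K))A$.

*Stage $j$, for $0\le j<\lceil\log\lambda_0\rceil$.* Put $\rho=2^{-\lambda_j/2}$. For each input, compute $u=(xg^2+\rho)/2\in[\rho/2,1]$. Apply Theorem 1 to these $n$ numbers with

$$A_j=\lambda_j/2+1\ge3,\qquad P_j=\lceil2^{j/2}\rceil .$$

It returns $r$ with $|ur-1|\le\frac18$. Set $g'=\frac34\sqrt\rho\,gr$.

The quantities $x,g,\rho,u,r$ all lie between $2^{-O(A)}$ and $2^{O(A)}$. With $O(A)$ bits, the error in computing $u$ is therefore within the input tolerance of Theorem 1. The last product then adds a relative error of at most $\frac18$. Hence $g'>0$ and

$$xg'^2=\xi^2\,\frac{4\rho y}{(y+\rho)^2},\qquad \tfrac12\le\tfrac34\big(\tfrac78\big)^2\le\xi\le\tfrac34\big(\tfrac98\big)^2\le1 .$$

For $y\in[\rho^2,1]$, the fraction lies between $4\rho/(1+\rho)^2\ge\rho$ and one. Thus $xg'^2\in[\rho/4,1]$, which is (12) for $j+1$.

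*Cost of the stages.* In every stage $2^j\le\lambda_0$. Hence $\lambda_j\le5\lambda_02^{-j}$ and $P_jA_j=O(\lambda_02^{-j/2})$. By Theorem 1, stage $j$ uses

$$O\big(n+2^{-j/2}(\lambda_0+n\log A)\big)$$

multiplications and depth $O(\lambda_02^{-j/2})$. There are $O(\log A)$ stages. Together they use $O(A+n\log A)$ multiplications and depth $O(\lambda_0)=O(A/K)$.

*Final step.* Now $y\in[2^{-5},1]$. Apply Lemma 1 to each $y$ with $\theta=\frac12$ and $q=A+1$, and multiply the result by $g$. With $O(A)$ bits, this gives $x^{-1/2}$ with relative error at most $2^{-A}$. The step has size $O(n\log A)$ and depth $O(\log A)$.

The total depth is $(\frac12+O(1/K))A\le(\frac12+\delta)A$. In each part, the size is at most $O(\log A)$ times the stated bound on multiplications. ∎

### Proof of Theorem 3

Put $\varepsilon=2^{-\alpha}$, $A=2\alpha+1$, and $x_i=(v_i^2+\varepsilon^2)/2\in[2^{-A},1]$. Apply Theorem 2 with $\delta/2$ in place of $\delta$, and output

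$$\mathbf r_\alpha(v)_i=\frac{v_i+\sqrt2\,x_ig_i}{2}.$$

We have $0\le\sqrt{2x_i}-|v_i|\le\varepsilon$ and $|\sqrt2\,x_ig_i-\sqrt{2x_i}|\le\sqrt2\cdot2^{-A}\le\varepsilon^2$. Since $\operatorname{ReLU}(v_i)=(v_i+|v_i|)/2$, the error is at most $(\varepsilon+\varepsilon^2)/2\le5\varepsilon/8$.

There are $O(1)$ further gates per coordinate, with values at most $2^{O(\alpha)}$. With $O(\alpha)$ bits, the errors in the $x_i$ are within the input tolerance of Theorem 2. The remaining errors add at most $\varepsilon/4$.

For the sign function, take $x_i=v_i^2$ and $A=2\alpha$, and output $v_ig_i$. Before rounding, its error is at most $2^{-2\alpha}$. ∎

### Proof of Theorem 4

In each of the $\tau$ rounds, pair the surviving values in every window. Replace each pair $(a,b)$ by $b+2\operatorname{ReLU}((a-b)/2)$, and pass on any unpaired value. Evaluate all ReLU units of the round together by $\mathbf r_{\alpha+2}$.

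Suppose that the errors before round $j+1$ are at most $j2^{-\alpha}\le\frac12$. All values then lie in $[-\frac12,\frac32]$, so $(a-b)/2\in[-1,1]$. The approximation adds at most $2^{-\alpha-1}$. With $O(\alpha)$ bits, the input and gate errors add at most the same amount. The maximum is 1-Lipschitz in the sup norm, so the errors after the round are at most $(j+1)2^{-\alpha}$.

There are $n(k-1)$ pairs over all rounds. Summing the bounds of Theorem 3 gives the stated cost. ∎

### Proof of Theorem 5

We use three classical results. Here $c_0>0$ is an absolute constant.

- Bernstein [17]: a polynomial of degree at most $d$, where $d\ge1$, differs from $|v|$ by at least $c_0/d$ somewhere on $[-1,1]$.
- Newman [18]: a rational function whose numerator and denominator have degree at most $d$ differs from $|v|$ by at least $c_0e^{-9\sqrt d}$ somewhere on $[-1,1]$.
- Strassen [19]: if a rational map from $\mathbb C^n$ to $\mathbb C^n$ has a finite generic fibre of $\Delta\ge1$ points, then computing it takes at least $\log\Delta$ non-scalar multiplications and divisions.

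If $p$ approximates the ReLU function within $2^{-\alpha}$, then $2p(v)-v$ approximates $|v|$ within $2^{1-\alpha}$. Hence $\deg p=\Omega(2^\alpha)$ for a polynomial, and $\deg p=\Omega(\alpha^2)$ for a rational function.

(a) Set all inputs except the first to zero. The first output then has degree at most $2^D$, so $M\ge D\ge\alpha-O(1)$.

Every output is an affine combination of the inputs and the $M$ product gates. If $M<n$, some combination of the outputs with coefficient vector $c\ne0$ is therefore an affine function. After a change of sign, we may assume that $\sum_{c_i>0}c_i\ge\|c\|_1/2$.

Give the coordinates with $c_i>0$ a common value, fix the others, and take the second difference at the values $-1,0,1$. It vanishes for the affine function. For $\sum_ic_i\operatorname{ReLU}(v_i)$ it is at least $\|c\|_1/2$. By (4), the two differ by at most $4\cdot2^{-\alpha}\|c\|_1$, a contradiction.

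For reciprocals, use the values $\frac12,\frac34,1$ and fix the other coordinates at one. The exact second difference is at least $\|c\|_1/6$. The error is at most $8\cdot2^{-A}\|c\|_1\le\|c\|_1/8$, again a contradiction.

(b), (c) If the outputs are $p_i(v_i)$, the generic fibre has $\prod_i\deg p_i$ points. Strassen's bound gives $M\ge\sum_i\log\deg p_i$. The two degree bounds above complete the proof. ∎

### Proof of Theorem 6

Let $\hat z_l$ and $\hat y_l$ be the values in $\mathcal F^\alpha$, and put $e=2B\,2^{-\alpha}$. We show by induction that $\|\hat z_l-z_l\|_\infty\le\Gamma_le$. For $l=1$, both sides vanish.

Assume the bound for all $j<l$. For each such $j\ge1$, we have $\Gamma_je\le B$, so $\|\hat z_j\|_\infty\le2B$. Theorem 3 and the 1-Lipschitz property of the ReLU function give $\|\hat y_j-y_j\|_\infty\le(\Gamma_j+1)e$. Therefore

$$\|\hat z_l-z_l\|_\infty\le\sum_{1\le j<l}\|W_{lj}\|_\infty(\Gamma_j+1)e=\Gamma_le .$$

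The case $l=L+1$ is the error bound.

The affine maps use only linear gates. By Theorem 3, a layer with $n_l$ units uses $O(\alpha+n_l\log\alpha)$ multiplications and depth at most $(1+\delta)\alpha+O(1)$. Summing over the $L$ layers proves the theorem. ∎
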